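\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thesubsectiondis}{\thesection.\arabic{subsection}.}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Ha}{H_\alpha}
\newcommand{\da}{d_\alpha}
\newcommand{\un}{\mathsf{u_n}}
\newcommand{\eone}{\mathsf{e_1}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Fano}{\mathrm{Fano}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\one}{\mathbf{1}}

\title{On the Largest Dissimilarity of Two Distributions\\
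with Given Entropies on the Majorization Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Pn$ be the majorization lattice of sorted probability vectors of length $n$. Hariharan, Krishnan and Deshpande (2026) bounded the distance $\da(p,q)=\Ha(p)+\Ha(q)-2\Ha(p\vee q)$ and the Hellinger affinity on $\Pn$ in terms of the R\'enyi entropies of $p$ and $q$. We ask how far such bounds can be improved. Our main result is a Fano-type lower bound on $\Ha(p\vee q)$, for every order $\alpha\in(0,\infty)$, together with its equality conditions. If the larger of the two entropies is $\log m$, the bound is optimal when $m$ is an integer, and within $1/m$ nats of optimal otherwise. For Shannon entropy it implies $H(p\vee q)\ge H(p)H(q)/\log n$. We use the bound to measure how far $\da$ is from a metric for fixed $\alpha\in(0,1)$. The best constant in the relaxed triangle inequality is $\frac{1-\alpha}{2}\log_2n-1+o(1)$, and the largest violation of supermodularity is $\frac12\log n-\frac{2\log2}{1-\alpha}+o(1)$. Finally, we strengthen the lower bound on the Hellinger affinity. The new bound is optimal, with extremal pairs of the same form, whenever the larger entropy of order $1/2$ is the logarithm of an integer.
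\end{abstract}

\section{Introduction}
\label{sec:intro}

An entropy summarizes a distribution of wealth, of species abundances or of Schmidt coefficients by one number that does not depend on labels. Two distributions with the same entropy can nevertheless have very different shapes. It is therefore useful to know how dissimilar two distributions can be once their entropies are given.

Majorization \cite{MOA} gives this question a precise form. Sorted probability vectors form a lattice $\Pn$ under majorization \cite{Bapat,CV}, and the join $p\vee q$ is the most even distribution that is at least as concentrated as both $p$ and $q$. The entropy lost in passing from $p$ and $q$ to their join,
\[
 \da(p,q)=\Ha(p)+\Ha(q)-2\Ha(p\vee q),
\]
measures their dissimilarity. With $\Ha(p)$ and $\Ha(q)$ fixed, maximizing $\da$ amounts to minimizing the entropy of the join.

Cicalese and Vaccaro \cite{CV} proved that Shannon entropy is supermodular on $\Pn$, and Cicalese, Gargano and Vaccaro \cite{CGV} deduced that $d_1$ is a metric. Yadav and Shkel \cite{YS} introduced $\da$ and observed that it is a metric for $1\le\alpha<\infty$. They also showed that R\'enyi entropy is not supermodular for $0<\alpha<1$, while Tsallis entropy is supermodular at every order. Related lattice inequalities appear in \cite{SJDC,BV}. Hariharan, Krishnan and Deshpande \cite{HKD} characterized equality in the triangle inequality for $\alpha>1$. Three further results of theirs are our starting point: the bound $\da(p,q)\le\Ha(p)+\Ha(q)$, a triple in $\mathcal P_3$ that violates the triangle inequality at $\alpha=1/2$, and the lower bound $\|\sqrt p\|_1\|\sqrt q\|_1/k$ on the Hellinger affinity of sorted vectors supported on $k$ points.

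These results leave wide gaps. The first bound says that $\Ha(p\vee q)\ge0$, and for $\alpha\ge1$ supermodularity adds $\Ha(p\vee q)\ge\Ha(p)+\Ha(q)-\log n$. Both are trivial when the two entropies equal $\frac12\log n$. The affinity bound is attained only if one of the vectors is uniform on all $k$ points. For $\alpha<1$, the known counterexamples do not tell us how large the failure of the triangle inequality can be.

The closest solved extremal problem that we know of is due to Ba\'illo, C\'arcamo and Mora-Corral \cite{BCM}, who found the largest $L^1$ distance between two Lorenz curves with given Gini indices. Our extremal pair is a finite counterpart of theirs. Their extreme-point method uses the fact that the Gini index is affine in the Lorenz curve, which entropy is not. The two vectors in our pair are also familiar from problems about a single distribution, such as Fano's inequality \cite{CT} and the information diagrams of Harremo\"es and Tops\o e \cite{HT}.

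After the preliminaries in Section~\ref{sec:prelim}, we prove the following.
\begin{itemize}
\item \textit{The least entropy of a join:} Section~\ref{sec:join} gives a lower bound on $\Ha(p\vee q)$ for all $\alpha\in(0,\infty)$. In the Shannon case, with $h$ the binary entropy and $0<w\le1-1/n$, it reads
\[
 H_1(p)=\log m\ \ge\ H_1(q)=h(w)+w\log(n-1)
 \quad\Longrightarrow\quad
 H_1(p\vee q)\ge h(w)+w\log(m-1).
\]
For integer $m$ the bound is attained, and apart from trivial cases the extremal pair is unique. For other $m$ it is within $1/m$ of the minimum.
\item \textit{The distance of $\da$ from a metric:} Section~\ref{sec:below} treats $0<\alpha<1$. We find the best relaxed triangle constant, and the best factor within which a metric can approximate $\da$, up to an additive error that tends to zero as $n\to\infty$, uniformly in $\alpha$. Both stay bounded exactly when $1-\alpha=O(1/\log n)$. The violation of supermodularity stays bounded exactly when $1-\alpha=O(1/\log^2n)$.
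\item \textit{The least Hellinger affinity:} Section~\ref{sec:hell} adds an explicit term to the affinity bound of \cite{HKD}. The result uses the same three quantities, and it is optimal whenever the larger of $\|\sqrt p\|_1^2$ and $\|\sqrt q\|_1^2$ is an integer.
\end{itemize}

\emph{Notation:} We take $n\ge2$ and write $[n]=\{1,\ldots,n\}$ and $a^+=\max\{a,0\}$. A logarithm without a subscript is natural. The uniform distribution on $[k]$, padded with zeros, is $\Unif(k)$, and we put $\un=\Unif(n)$ and $\eone=\Unif(1)$. The support of $p$ is $\supp(p)$, and $\one_A$ is the indicator of $A$.

\section{Preliminaries: Majorization, Entropies and Fano Vectors}
\label{sec:prelim}

Let $\Pn$ consist of the probability vectors with $p_1\ge\cdots\ge p_n$, and put $S_p(k)=p_1+\cdots+p_k$ for $0\le k\le n$. We write $p\preceq q$ when $S_p\le S_q$. The meet has prefix sums $\min\{S_p,S_q\}$. The prefix sums of the join form the least concave majorant of $\max\{S_p,S_q\}$ \cite{CV}.

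For $\alpha\in(0,\infty)$, the R\'enyi entropy is $\Ha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$, with $H_1$ the Shannon entropy. It is strictly Schur-concave: if $p\preceq q$ and $p\ne q$, then $\Ha(p)>\Ha(q)$ \cite{MOA}. We use the formula for $\da$ at all these orders. Suppressing $\alpha$, we write
\[
 \ell(x)=\int_1^xs^{-\alpha}\,ds\quad(x>0),\qquad
 T(p)=\sum_{i\in\supp(p)}p_i\,\ell(1/p_i)=\ell\bigl(e^{\Ha(p)}\bigr).
\]
Thus $T$ is the Tsallis entropy, a strictly increasing function of $\Ha$.

\begin{definition}[Fano vectors and the Fano function]
For an integer $2\le k\le n$ and $0\le w\le1-1/k$, let
\[
 \Fano(k,w)=\Bigl(1-w,\underbrace{\tfrac w{k-1},\ldots,\tfrac w{k-1}}_{k-1},0,\ldots,0\Bigr)\in\Pn .
\]
For real $m>1$ and $0\le w\le1-1/m$, let
\[
 \Phi_\alpha(m,w)=
 \begin{cases}
 \frac1{1-\alpha}\log\bigl((1-w)^\alpha+w^\alpha(m-1)^{1-\alpha}\bigr),&\alpha\ne1,\\
 h(w)+w\log(m-1),&\alpha=1.
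 \end{cases}
\]
\end{definition}

We have $\Phi_\alpha(k,w)=\Ha(\Fano(k,w))$. By strict Schur-concavity, $\Phi_\alpha(n,\cdot)$ is an increasing bijection from $[0,1-1/n]$ to $[0,\log n]$. Moreover,
\begin{equation}
\label{eq:extjoin}
 \Unif(k)\vee\Fano(n,w)=\Fano(k,w)\qquad(0\le w\le1-1/k).
\end{equation}
Indeed, $\Fano(k,w)$ majorizes both vectors. Any common upper bound $z$ has $S_z(1)\ge1-w$ and $S_z(k)=1$, so it majorizes $\Fano(k,w)$ by concavity of $S_z$.

\begin{lemma}[Chebyshev's integral inequality \cite{HLP}]
\label{lem:cheb}
If $\nu$ is a finite measure on an interval $I$ and $f,g$ are bounded and non-increasing on $I$, then $\nu(I)\int_Ifg\,d\nu\ge\int_If\,d\nu\int_Ig\,d\nu$.
\end{lemma}

\section{A Fano-type lower bound on the entropy of the join}
\label{sec:join}

We label the pair so that $\Ha(q)\le\Ha(p)$. If $q=\eone$ or $p=\un$, then $p\vee q=q$. Our main theorem covers all other cases.

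\begin{theorem}[Least entropy of a join]
\label{thm:main}
Let $\alpha\in(0,\infty)$, and let $p,q\in\Pn$ satisfy $0<\Ha(q)\le\Ha(p)<\log n$. Define $m\in(1,n)$ and $w\in(0,1-1/n)$ by
\[
 \Ha(p)=\log m,\qquad \Ha(q)=\Phi_\alpha(n,w).
\]
Then $w\le1-1/m$ and
\begin{equation}
\label{eq:main}
 \Ha(p\vee q)\ \ge\ \Phi_\alpha(m,w).
\end{equation}
Equivalently, $\da(p,q)\le\Ha(p)+\Ha(q)-2\Phi_\alpha(m,w)$. Equality holds if and only if $m$ is an integer and $\{p,q\}=\{\Unif(m),\Fano(n,w)\}$.
\end{theorem}

The proof rests on three lemmas. Lemma~\ref{lem:rep} represents each distribution by a unimodal function, so that entropy becomes an integral and the join becomes a pointwise minimum. Lemma~\ref{lem:oriented} proves the bound when $p_1\le q_1$. Lemma~\ref{lem:swap} shows that the opposite order of the largest entries cannot give a smaller value.

\subsection{An integral representation}

For $p\in\Pn$ and real $s\in(1,n]$, define
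\[
 t_p(s)=\min_{k\in\mathbb Z,\ 0\le k<s}\frac{1-S_p(k)}{s-k},\qquad
 g_p(s)=\bigl((s-1)t_p(s)\bigr)^\alpha,\qquad
 \gamma(s)=(1-1/s)^\alpha .
\]
For integer $s$, the number $s\,t_p(s)$ is known in entanglement theory. It is the optimal probability, found by Lo and Popescu \cite{LP} (see also \cite{Vidal}), of locally converting a pure state with Schmidt vector $p$ into a maximally entangled state of rank $s$.

Let $\lambda$ be the measure $(s-1)^{-\alpha}ds$ on $(1,n]$. The function $\gamma$ is strictly increasing, and $\int_1^m\gamma\,d\lambda=\ell(m)$.

\begin{lemma}[Representation]
\label{lem:rep}
For $p,q\in\Pn$ and $\alpha\in(0,\infty)$:
\begin{enumerate}
\item[(a)] $g_{p\vee q}=\min\{g_p,g_q\}$;
\item[(b)] $0\le g_p\le\gamma$, with $g_p(s)=\gamma(s)$ for $s\le1/p_1$, and $g_p$ is non-increasing for $s\ge1/p_1$;
\item[(c)] $g_p(s)>0$ if and only if $s\le|\supp(p)|$;
\item[(d)] $T(p)=\int_1^ng_p\,d\lambda$.
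\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:rep}.
\end{IEEEproof}

For $0<w\le1-1/m$, splitting the integral at $s=1/(1-w)$ gives
\begin{equation}
\label{eq:fanoint}
 \int_1^m\min\{\gamma,w^\alpha\}\,d\lambda
 =\ell\Bigl(\frac1{1-w}\Bigr)+w^\alpha\Bigl[\ell(m-1)-\ell\Bigl(\frac w{1-w}\Bigr)\Bigr]
 =\ell\bigl(e^{\Phi_\alpha(m,w)}\bigr).
\end{equation}
Put $\varphi(y)=\int_1^n\min\{\gamma,y\}\,d\lambda$. This function is concave, and it increases continuously and strictly from $0$ to $\ell(n)$ on $[0,\gamma(n)]$. For $p\notin\{\eone,\un\}$, define $m_p\in(1,n)$ and $x_p,y_p>0$ by
\[
 \ell(m_p)=T(p)=\varphi(y_p),\qquad x_p=\lambda([m_p,n]).
\]
In other words, the region under $\gamma$ is reduced to area $T(p)$ by a vertical cut at $m_p$, or by a horizontal cut at $y_p$. Parts (b) and (d) of Lemma~\ref{lem:rep} give $\ell(1/p_1)\le T(p)\le\varphi(\gamma(1/p_1))$. Hence
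\begin{equation}
\label{eq:order}
 y_p\le\gamma(1/p_1)\le\gamma(m_p).
\end{equation}

\subsection{Proof of the bound and its equality conditions}

The next lemma makes no assumption on which entropy is larger.

\begin{lemma}[The case $p_1\le q_1$]
\label{lem:oriented}
Let $p,q\in\Pn\setminus\{\eone,\un\}$ satisfy $p_1\le q_1$. Then
\[
 T(q)-T(p\vee q)\le x_py_q .
\]
If equality holds, then $p$ is uniform on its support and $q=\Fano(n,1-q_1)$.
\end{lemma}

\begin{IEEEproof}
Let $c=1/q_1\in(1,n)$, $I=[c,n]$ and $b=\gamma(c)$. On $(1,c]$ we have $g_p=g_q=\gamma$. On $I$, the function $g_q$ is non-increasing and at most $b$. The function
\[
 f=\min\{g_p/b,1\}
\]
equals $1$ on $[c,1/p_1]$, so it too is non-increasing on all of $I$. Also $fg_q\le\min\{g_p,g_q\}$ on $I$. Define $\bar g\le b$ and $m'\in I$ by
\[
 \bar g\,\lambda(I)=\int_Ig_q\,d\lambda,\qquad \lambda([c,m'])=\int_If\,d\lambda .
\]
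Lemmas~\ref{lem:rep} and~\ref{lem:cheb} give
\begin{equation}
\label{eq:rect}
 T(q)-T(p\vee q)\le\int_I(1-f)g_q\,d\lambda\le\bar g\int_I(1-f)\,d\lambda=\bar g\,\lambda([m',n]).
\end{equation}
We bound the two factors separately. Since $\bar g\le\gamma$ on $I$,
\begin{equation}
\label{eq:height}
 \varphi(\bar g)=\int_1^c\min\{\gamma,\bar g\}\,d\lambda+\bar g\,\lambda(I)
 \le\ell(c)+\bar g\,\lambda(I)=T(q).
\end{equation}
Thus $\bar g\le y_q$. Next, if $s\in I$ and $g_p(s)>b$, then $f=1$ on $[c,s]$, and so $s\le m'$. Writing $g_p=bf+(g_p-b)^+$ on $I$, we obtain
\begin{equation}
\label{eq:width}
 T(p)=\ell(c)+\int_c^{m'}\bigl[b+(g_p-b)^+\bigr]d\lambda
 \le\ell(c)+\int_c^{m'}\gamma\,d\lambda=\ell(m').
\end{equation}
Thus $m_p\le m'$, that is, $\lambda([m',n])\le x_p$. With \eqref{eq:rect}, this proves the inequality.

Suppose that equality holds. As $x_p,y_q>0$, we must have $\bar g=y_q$ and $m'=m_p$, so \eqref{eq:height} and \eqref{eq:width} are equalities. Equality in \eqref{eq:height} forces $y_q=\bar g=b=(1-q_1)^\alpha$. By \eqref{eq:fanoint}, $q$ then has the same entropy as $\Fano(n,1-q_1)$. It also majorizes this vector, so the two coincide.

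Since $\gamma>b$ on $(c,n]$, equality in \eqref{eq:width} forces $g_p=\gamma$ almost everywhere on $(1,m_p)$. As $T(p)=\ell(m_p)$, it follows that $g_p=0$ almost everywhere on $(m_p,n]$. Lemma~\ref{lem:rep}(c) gives $m_p=|\supp(p)|$. Hence $\Ha(p)=\log|\supp(p)|$, and $p$ is uniform on its support.
\end{IEEEproof}

\begin{lemma}[Exchanging the two cuts]
\label{lem:swap}
Let $p,q\in\Pn\setminus\{\eone,\un\}$ satisfy $q_1\le p_1$ and $\delta:=T(p)-T(q)>0$. Then $x_qy_p-x_py_q<\delta$.
\end{lemma}

\begin{IEEEproof}
Let $Y=\gamma(m_q)$. By \eqref{eq:order},
\[
 y_q<y_p\le\gamma(1/p_1)\le\gamma(1/q_1)\le Y .
\]
We have $\varphi(y_p)-\varphi(y_q)=\delta$ and $\varphi(Y)-\varphi(y_q)=\ell(m_q)+Yx_q-T(q)=Yx_q$. Concavity of $\varphi$ therefore gives
\begin{equation}
\label{eq:swap1}
 Yx_q(y_p-y_q)\le\delta\,(Y-y_q).
\end{equation}
Since $\gamma$ is strictly increasing,
\begin{equation}
\label{eq:swap2}
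 Y(x_q-x_p)<\int_{m_q}^{m_p}\gamma\,d\lambda=\delta .
\end{equation}
Adding $y_q$ times \eqref{eq:swap2} to \eqref{eq:swap1} yields $Y(x_qy_p-x_py_q)<Y\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We have $m=m_p$, and $w^\alpha=y_q$ by \eqref{eq:fanoint}. By \eqref{eq:order}, $y_q\le\gamma(m_q)\le\gamma(m)$, which says that $w\le1-1/m$. Using \eqref{eq:fanoint} again,
\[
 \ell\bigl(e^{\Phi_\alpha(m,w)}\bigr)=\varphi(y_q)-y_q\lambda([m,n])=T(q)-x_py_q .
\]
So \eqref{eq:main} is equivalent to $T(q)-T(p\vee q)\le x_py_q$.

Let $\delta=T(p)-T(q)\ge0$. If $\delta=0$, the statement is symmetric in $p$ and $q$, and we relabel so that $p_1\le q_1$. When $p_1\le q_1$, Lemma~\ref{lem:oriented} gives the bound. It also shows that equality forces $p$ to be uniform on its support and $q$ to be of the form $\Fano(n,\cdot)$. Their entropies identify them as $\Unif(m)$ and $\Fano(n,w)$.

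In the remaining case, $p_1>q_1$ and $\delta>0$. Applying Lemma~\ref{lem:oriented} to the pair $(q,p)$, and then Lemma~\ref{lem:swap}, we get the strict bound
\[
 T(q)-T(p\vee q)=T(p)-T(p\vee q)-\delta\le x_qy_p-\delta<x_py_q .
\]
Finally, for integer $m$ the stated pair attains equality by \eqref{eq:extjoin}.
\end{IEEEproof}

\subsection{Sharpness and a product inequality}

Little is lost when $m$ is not an integer.

\begin{proposition}
\label{prop:near}
For all entropy values allowed in Theorem~\ref{thm:main}, some pair $p,q\in\Pn$ with these entropies satisfies
\[
 \Ha(p\vee q)\le\Phi_\alpha(m,w)+\log\frac{\lceil m\rceil}m<\Phi_\alpha(m,w)+\frac1m .
\]
\end{proposition}

\begin{IEEEproof}
Take $q=\Fano(n,w)$. By continuity, the segment from $\Unif(\lfloor m\rfloor)$ to $\Unif(\lceil m\rceil)$ contains a vector $p$ with $\Ha(p)=\log m$. Since $p\succeq\Unif(\lceil m\rceil)$, \eqref{eq:extjoin} gives $\Ha(p\vee q)\le\Phi_\alpha(\lceil m\rceil,w)$. For $s\ge m$ we have $t:=w/(s-1)\le1-w$, and so
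\[
 \frac{\partial}{\partial s}\Phi_\alpha(s,w)=\frac{t^\alpha}{(1-w)^\alpha+(s-1)t^\alpha}\le\frac1s .
\]
Integrating from $m$ to $\lceil m\rceil$ proves the claim.
\end{IEEEproof}

\begin{corollary}[Product inequality]
\label{cor:product}
For $\alpha\in(0,\infty)$ and all $p,q\in\Pn$,
\[
 T(p\vee q)\,T(\un)\ge T(p)\,T(q).
\]
In particular, $H_1(p\vee q)\ge H_1(p)H_1(q)/\log n$.
\end{corollary}

\begin{IEEEproof}
The two sides agree if either vector is $\eone$ or $\un$. Otherwise, assume $T(q)\le T(p)=\ell(m)$. Theorem~\ref{thm:main} and \eqref{eq:fanoint} give
\[
 T(p\vee q)\ge\int_1^m\min\Bigl\{1,\frac{y_q}{\gamma(s)}\Bigr\}\frac{ds}{s^\alpha}
 \ge\frac{\ell(m)}{\ell(n)}\int_1^n\min\Bigl\{1,\frac{y_q}{\gamma(s)}\Bigr\}\frac{ds}{s^\alpha}
 =\frac{T(p)T(q)}{T(\un)} .
\]
The second step holds because $\min\{1,y_q/\gamma\}$ is non-increasing.
\end{IEEEproof}

Since $(T(\un)-T(p))(T(\un)-T(q))\ge0$, the corollary already implies the bound $T(p\vee q)\ge T(p)+T(q)-T(\un)$ that follows from supermodularity of Tsallis entropy \cite{YS,SJDC}.

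\begin{example}
Let $n=3$ and $H_2(p)=H_2(q)=\log2$. The bound of \cite[Proposition~1]{HKD} is $d_2(p,q)\le2\log2\approx1.386$. By Theorem~\ref{thm:main}, the maximum is $2\log(10/9)\approx0.211$. It is attained only by the pair $(1/2,1/2,0)$ and $(2/3,1/6,1/6)$, whose join is $(2/3,1/3,0)$.
\end{example}

\begin{example}
Let $n=m^2$ for an integer $m\ge2$, and let $H_1(p)=H_1(q)=\frac12\log n$. The least entropy of the join is $h(w)+w\log(m-1)$, where $h(w)+w\log(m^2-1)=\log m$. This is at least $\frac14\log n$ by Corollary~\ref{cor:product}, and at most $\frac14\log n+\frac12\log2$ because $(m-1)^2\le m^2-1$. The largest value of $d_1(p,q)$ is thus within one bit of $\frac12\log n$, which is half the earlier bound.
\end{example}

\subsection{Interpretation in ecology and entanglement theory}

The parameter $m$ in Theorem~\ref{thm:main} is the Hill number \cite{Hill} of the more diverse community. At $\alpha=1$, Corollary~\ref{cor:product} says that the evenness $H_1/\log n$ of the join is at least the product of the two evenness values. By Nielsen's theorem \cite{Nielsen}, $p\vee q$ is also the Schmidt vector of the most entangled pure state that can be obtained with certainty from each of two states with Schmidt vectors $p$ and $q$, using local operations and classical communication. Theorem~\ref{thm:main} bounds its entanglement from the entanglement of the two states.

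\section{How far $\da$ is from a metric for $0<\alpha<1$}
\label{sec:below}

We measure the failure of the triangle inequality, and of supermodularity, in three ways.

\begin{definition}
Let $K_n(\alpha)$ be the least $K$ such that $\da(p,q)\le K[\da(p,r)+\da(r,q)]$ for all $p,q,r\in\Pn$. Let $C_n(\alpha)$ be the infimum of all $C$ for which some metric $\sigma$ on $\Pn$ satisfies $\sigma\le\da\le C\sigma$. Let
\[
 \Gamma_n(\alpha)=\sup_{p,q\in\Pn}\bigl[\Ha(p)+\Ha(q)-\Ha(p\wedge q)-\Ha(p\vee q)\bigr].
\]
\end{definition}

The triangle inequality for $\sigma$ shows that $K_n\le C_n$. For $\alpha\ge1$ one has $K_n=C_n=1$ and $\Gamma_n=0$ \cite{YS,HKD}. For $0<\alpha<1$, put
\[
 \beta=1-\alpha,\qquad L=\tfrac12\log n,\qquad \mu=\beta L,\qquad M=e^\mu=n^{\beta/2},
\]
\[
 \Lambda=\frac1\beta\log\frac{2M}{M+1},\qquad
 \eta=\min\Bigl\{\log4,\frac1{\beta M}\Bigr\}+\frac1{\sqrt n}.
\]

\begin{theorem}[Size of the failure]
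\label{thm:below}
For $n\ge6$ and $0<\alpha<1$,
\begin{gather}
 \frac{2L}{2\Lambda+3\eta}-1\ \le\ K_n(\alpha)\ \le\ C_n(\alpha)\ \le\ \frac L\Lambda-1,\label{eq:K}\\
 L-2\Lambda-3\eta\ \le\ \Gamma_n(\alpha)\ \le\ L-2\Lambda.\label{eq:Gamma}
\end{gather}
\end{theorem}

The upper bounds come from Corollary~\ref{cor:product}, through an explicit metric. The lower bounds come from the vectors in \eqref{eq:extjoin}.

\subsection{A metric that approximates $\da$}

Write $F(p)=\sum_ip_i^\alpha=1+\beta T(p)$, and define
\begin{equation}
\label{eq:U}
 U(p,q)=F(p)+F(q)-F(p\vee q)=1+\beta\int_1^n\max\{g_p,g_q\}\,d\lambda .
\end{equation}
Following the usual construction of a metric from a monotone submodular function, we set
\[
 \sigma_\alpha(p,q)=\frac1\beta\log\frac{U(p,q)^2}{F(p)F(q)} .
\]

\begin{lemma}
\label{lem:upper}
For $0<\alpha<1$, the function $\sigma_\alpha$ is a metric on $\Pn$, and $\sigma_\alpha\le\da\le(L/\Lambda-1)\sigma_\alpha$. Moreover, $\Gamma_n(\alpha)\le L-2\Lambda$ and $\da\le\log n$.
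\end{lemma}

\begin{IEEEproof}
Abbreviate $a=F(p)$, $b=F(q)$, $J=F(p\vee q)$ and $U=U(p,q)$. Then $a+b=U+J$ and $1\le J\le a,b\le U\le M^2$. Put
\[
 z=\log\frac UJ\in[0,2\mu],\qquad E=\log\frac{ab}{UJ}.
\]
We have $E\ge0$ because $ab-UJ=(a-J)(b-J)$, and
\begin{equation}
\label{eq:zE}
 \beta\da(p,q)=z+E,\qquad \beta\sigma_\alpha(p,q)=z-E .
\end{equation}
Let $\psi(u)=2\log\cosh(u/2)$. On $[0,\infty)$ this function is convex and increasing, with $0\le\psi(u)\le u$. Direct substitution gives $\psi(\mu)=\beta(L-2\Lambda)$.

The inequality $ab\le(U+J)^2/4$ says that $E\le\psi(z)$. For a second bound, Corollary~\ref{cor:product} reads $(a-1)(b-1)\le(J-1)(M^2-1)$. Subtracting $(U-1)(J-1)$ gives $ab-UJ\le(J-1)(M^2-U)$. With $R=M^2J/U=e^{2\mu-z}$, it follows that
\[
 e^E\le1+\frac1R\Bigl(R-\frac RJ\Bigr)\Bigl(\frac RJ-1\Bigr)
 \le1+\frac{(R-1)^2}{4R}=e^{\psi(2\mu-z)} .
\]
In particular $z+E\le2\mu$, which is $\da\le\log n$. The two bounds on $E$, with monotonicity and convexity of $\psi$, yield
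\begin{equation}
\label{eq:E}
 E\le\psi(\min\{z,\mu\})\le\Bigl(1-\frac{2\Lambda}L\Bigr)\min\{z,\mu\}.
\end{equation}
Now \eqref{eq:zE} and \eqref{eq:E} give $\sigma_\alpha\le\da\le(L/\Lambda-1)\sigma_\alpha$. By Lemma~\ref{lem:rep}(a), $g_{p\wedge q}\ge\max\{g_p,g_q\}$, so $F(p\wedge q)\ge U$. The expression defining $\Gamma_n$ is therefore at most $E/\beta\le L-2\Lambda$.

The function $\sigma_\alpha$ is symmetric. By the comparison with $\da$, it is non-negative and vanishes exactly when $p=q$. The integral in \eqref{eq:U} shows that $U(p,q)\le U(p,r)+U(r,q)-F(r)$. Since $U(p,r),U(r,q)\ge F(r)$, we get
\[
 F(r)U(p,q)\le F(r)\bigl[U(p,r)+U(r,q)-F(r)\bigr]\le U(p,r)U(r,q).
\]
This is the triangle inequality for $\sigma_\alpha$.
\end{IEEEproof}

\subsection{A triple that nearly attains the bounds}

\begin{lemma}
\label{lem:lower}
For $n\ge6$ and $0<\alpha<1$, there are $p,q,r\in\Pn$ with $r\preceq p\wedge q$ and
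\[
 \Ha(p)\ge L,\qquad \Ha(q)\ge L-\eta,\qquad
 \Ha(p\vee q)\le\Lambda+\eta,\qquad \Ha(r)\le L+\Lambda+\eta .
\]
\end{lemma}

\begin{IEEEproof}
Let $m=\lceil\sqrt n\rceil$, $y=1/(M+1)$ and $w=y^{1/\alpha}$. Then $3\le m\le n/2$ and $w\le y<1/2$. Take
\[
 p=\Unif(m),\qquad q=\Fano(n,w),\qquad
 r=\Bigl(\underbrace{\tfrac{1-w}m,\ldots,\tfrac{1-w}m}_{m},
 \underbrace{\tfrac w{n-m},\ldots,\tfrac w{n-m}}_{n-m}\Bigr).
\]
All three vectors are sorted. For $1\le k\le m$, we have $S_r(k)=(1-w)k/m\le\min\{S_p(k),S_q(k)\}$. For $k>m$, we have $S_p(k)=1$ and $1-S_r(k)=w\frac{n-k}{n-m}\ge w\frac{n-k}{n-1}=1-S_q(k)$. Hence $r\preceq p\wedge q$. By \eqref{eq:extjoin}, $p\vee q=\Fano(m,w)$.

Let $\varepsilon=\min\{\log4,1/(\beta M)\}$. We claim that
\begin{equation}
\label{eq:eps}
 1\le\frac{(1-w)^\alpha}{1-y}\le e^{\beta\varepsilon}.
\end{equation}
The left inequality follows from $(1-w)^\alpha\ge1-w\ge1-y$. The ratio is at most $1/(1-y)=1+1/M\le e^{1/M}$. Since $(1-w)^\alpha+w^\alpha\le2^\beta$ and $y<1/2$, it is also at most $1+2(2^\beta-1)\le4^\beta$. This proves \eqref{eq:eps}.

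We now use \eqref{eq:eps}, together with $m-1\le\sqrt n\le m\le\sqrt n\,e^{1/\sqrt n}$ and $n-1\ge ne^{-1/\sqrt n}$:
\begin{align*}
 F(p)&=m^\beta\ge M,\\
 F(q)&=(1-w)^\alpha+y(n-1)^\beta\ge e^{-\beta\eta}(1-y+yM^2)=e^{-\beta\eta}M,\\
 F(p\vee q)&=(1-w)^\alpha+y(m-1)^\beta\le e^{\beta\eta}(1-y+yM)=e^{\beta\eta}\frac{2M}{M+1},\\
 F(r)&=(1-w)^\alpha m^\beta+y(n-m)^\beta\le e^{\beta\eta}\bigl((1-y)M+yM^2\bigr)=e^{\beta\eta}\frac{2M^2}{M+1}.
\end{align*}
Taking logarithms and dividing by $\beta$ gives the four bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:below}]
The upper bounds are in Lemma~\ref{lem:upper}. For the triple in Lemma~\ref{lem:lower},
\begin{equation}
\label{eq:triple}
 \da(p,q)\ge2L-2\Lambda-3\eta,\qquad
 \da(p,r)+\da(r,q)=2\Ha(r)-\Ha(p)-\Ha(q)\le2\Lambda+3\eta .
\end{equation}
This gives the lower bound in \eqref{eq:K}. The lower bound in \eqref{eq:Gamma} follows from the same lemma and $\Ha(p\wedge q)\le\Ha(r)$.
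\end{IEEEproof}

\begin{corollary}[Asymptotics]
\label{cor:asym}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For fixed $\alpha\in(0,1)$, both $K_n(\alpha)$ and $C_n(\alpha)$ equal $\frac{1-\alpha}2\log_2n-1+o(1)$, and $\Gamma_n(\alpha)=\frac12\log n-\frac{2\log2}{1-\alpha}+o(1)$.
\item[(b)] Uniformly in $\alpha\in(0,1)$, both $K_n(\alpha)$ and $C_n(\alpha)$ equal
\[
 \frac{\mu}{\log\bigl(2/(1+e^{-\mu})\bigr)}-1+O\Bigl(\frac{(\log\log n)^2}{\log n}\Bigr),
 \qquad \mu=\frac{1-\alpha}2\log n .
\]
\item[(c)] Along any sequence $\alpha_n\in(0,1)$, each of $K_n$ and $C_n$ is bounded if and only if $1-\alpha_n=O(1/\log n)$, and $\Gamma_n$ is bounded if and only if $1-\alpha_n=O(1/\log^2n)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The estimates are carried out in Appendix~\ref{app:asym}.
\end{IEEEproof}

\begin{remark}[No power of $\da$ is a metric for all $n$]
Fix $\alpha\in(0,1)$. Then $2\Lambda+3\eta\le b$ for a constant $b$ that depends only on $\alpha$. By \eqref{eq:triple}, two points within distance $b$ of a common point can be $\log n-b$ apart, although no distance in $\Pn$ exceeds $\log n$. Suppose that $\omega:[0,\infty)\to[0,\infty)$ is non-decreasing and that $\omega\circ\da$ satisfies the triangle inequality on every $\Pn$. Letting $n\to\infty$ gives $\omega\le2\omega(b)$ everywhere. So $\omega$ is bounded, which rules out every positive power.
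\end{remark}

\section{Bounding the Hellinger Affinity at Given Entropies}
\label{sec:hell}

The Hellinger affinity is $\rho(p,q)=\sum_i\sqrt{p_iq_i}$. For sorted vectors supported on $[k]$, Chebyshev's sum inequality gives $\rho(p,q)\ge\|\sqrt p\|_1\|\sqrt q\|_1/k$ \cite[Theorem~4.2]{HKD}. Since $\|\sqrt p\|_1^2=\exp H_{1/2}(p)$, this is again a bound in terms of two entropies. The vectors in \eqref{eq:extjoin} are extremal here as well.

\begin{theorem}[Least Hellinger affinity]
\label{thm:hell}
Let $2\le k\le n$, let $p,q\in\Pn$ be supported on $[k]$, and suppose that $A=\|\sqrt p\|_1\ge B=\|\sqrt q\|_1$. Then
\begin{equation}
\label{eq:hell}
 \rho(p,q)\ \ge\ \frac{AB}k+\Bigl(\frac1A-\frac Ak\Bigr)\sqrt{\frac{k-B^2}{k-1}} .
\end{equation}
For all $1\le B\le A\le\sqrt k$, there is a pair with these norms for which the two sides differ by at most $\lfloor A^2\rfloor^{-1/2}-1/A$. If $A^2$ is an integer, equality holds for $p=\Unif(A^2)$ and $q=\Fano(k,w)$, where $\Phi_{1/2}(k,w)=2\log B$.
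\end{theorem}

We reduce the theorem to the following inequality for monotone functions. Lemma~\ref{lem:cheb} and the bounds $f\ge f^2$, $g\ge g^2$ would give only $s^4$ in place of $s^3$.

\begin{lemma}
\label{lem:cube}
Let $f,g:[0,1]\to[0,1]$ be non-increasing step functions with $\|f\|_2=\|g\|_2=s$. Then $\int_0^1fg\ge s^3$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:cube}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hell}]
For $x,y\in\mathbb R^k$, let $\cov(x,y)=\sum_ix_iy_i-\frac1k(\sum_ix_i)(\sum_iy_i)$. Define a step function on $[0,1]$ by
\[
 f_x=\sum_{j=1}^{k-1}j\,(x_j-x_{j+1})\one_{[0,l_j]},\qquad l_j=\frac{k-j}{j(k-1)} .
\]
This is a discrete form of the classical time change from a Brownian bridge to Brownian motion. It satisfies
\begin{equation}
\label{eq:isom}
 \int_0^1f_xf_y=\frac k{k-1}\cov(x,y).
\end{equation}
By bilinearity, it suffices to check this for $x=\one_{[i]}$ and $y=\one_{[j]}$ with $i\le j\le k$. Both sides then equal $i(k-j)/(k-1)$.

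Take $x=\sqrt p$ and $y=\sqrt q$. The functions $f_x$ and $f_y$ are non-negative and non-increasing. Further, $f_x\le f_x(0)=A-kx_k\le A$, and likewise $f_y\le B$. By \eqref{eq:isom},
\[
 a:=\|f_x\|_2=\sqrt{\frac{k-A^2}{k-1}}\ \le\ b:=\|f_y\|_2=\sqrt{\frac{k-B^2}{k-1}} .
\]
If $a>0$, apply Lemma~\ref{lem:cube} to $f=f_x/A$ and $g=af_y/(Ab)$. Both take values in $[0,1]$ and have norm $a/A$. We obtain $\int f_xf_y\ge a^2b/A$, which is also true if $a=0$. By \eqref{eq:isom}, this is \eqref{eq:hell}.

For sharpness, take $q=\Fano(k,w)$ with $\|\sqrt q\|_1=B$. Take $p$ on the segment from $\Unif(\lfloor A^2\rfloor)$ to $\Unif(\lceil A^2\rceil)$ with $\|\sqrt p\|_1=A$. Then $f_y$ is the constant $y_1-y_2$, so $y_1-y_2=b\le1$ and $\cov(x,y)=b(x_1-A/k)$. The two sides of \eqref{eq:hell} thus differ by $b(x_1-1/A)$, and $x_1\le\lfloor A^2\rfloor^{-1/2}$.
\end{IEEEproof}

\begin{remark}[Comparison with earlier bounds]
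For fixed $A,B$ and $k\to\infty$, the bound $AB/k$ tends to zero, while \eqref{eq:hell} tends to $1/A$. The right side of \eqref{eq:hell} is concave in $B\in[1,\sqrt k]$, with endpoint values $1/A$ and $A/\sqrt k$. It is therefore at least $1/\sqrt k=\rho(\eone,\Unif(k))$, which replaces the constant $1/k$ in \cite[Theorem~4.2]{HKD}.

For $m=A^2<k$, \eqref{eq:hell} says that the correlation coefficient of $\sqrt p$ and $\sqrt q$ is at least $\sqrt{(k-m)/(m(k-1))}$. Hwang and Hu \cite{HH} proved the lower bound $1/(k-1)$ for arbitrary non-constant, similarly ordered sequences. Our bound is stronger for $m<k-1$, and theirs is stronger for $k-1<m<k$.
\end{remark}

\section{Conclusion}

When the larger of two Hill numbers is an integer, a uniform vector and a Fano vector are as dissimilar as the two entropies allow. This holds for $\da$ at every order $\alpha\in(0,\infty)$, and for the Hellinger affinity at order $1/2$. Pairs of the same form determine, asymptotically, how far $\da$ is from a metric below order one. For non-integer Hill numbers we have located the extreme values only up to the errors in Proposition~\ref{prop:near} and Theorem~\ref{thm:hell}. We leave their exact values open, along with the corresponding problem for total variation distance.

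\appendices

\section{Proof of Lemma~\ref{lem:rep}}
\label{app:rep}

\begin{IEEEproof}
For $t\ge0$, we have $t\le t_p(s)$ if and only if the affine function $k\mapsto1-t(s-k)$ is at least $S_p(k)$ on $\{0,\ldots,n\}$. (For $k\ge s$ the condition is automatic.) An affine function lies above $S_p$ and $S_q$ if and only if it lies above the least concave majorant of their maximum. Hence $t_{p\vee q}=\min\{t_p,t_q\}$, which proves (a).

The term $k=0$ gives $t_p(s)\le1/s$, so $g_p\le\gamma$. If $s\le1/p_1$, then $S_p(k)\le kp_1\le k/s$ for all $k$, so $t_p(s)=1/s$. Let $N=|\supp(p)|$. Part (c) holds because $1-S_p(k)=0$ exactly when $k\ge N$.

For $j\in[N]$, put $s_j=j+(1-S_p(j))/p_j$. Then $s_1=1/p_1$ and $s_N=N$. For $j<N$,
\[
 s_{j+1}=j+\frac{1-S_p(j)}{p_{j+1}}\ge s_j>j .
\]
If $s\in[s_j,s_{j+1}]$, the line through $(j,S_p(j))$ and $(s,1)$ has slope in $[p_{j+1},p_j]$, so it lies above $S_p$. Therefore
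\[
 t_p(s)=\frac{1-S_p(j)}{s-j}\qquad(s_j\le s\le s_{j+1}).
\]
For $j\ge1$ the ratio $(s-1)/(s-j)$ is non-increasing in $s>j$. Thus $g_p$ is non-increasing on each of these closed intervals, and it vanishes after $s_N$. This completes (b).

Finally, the substitution $u=(s-j)/(1-S_p(j))$ on each interval gives
\[
 \int_1^ng_p\,d\lambda=\int_1^nt_p(s)^\alpha\,ds
 =\ell(1/p_1)+\sum_{j=1}^{N-1}(1-S_p(j))\bigl[\ell(1/p_{j+1})-\ell(1/p_j)\bigr].
\]
The coefficient of $\ell(1/p_j)$ on the right is $p_j$, which proves (d).
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:asym}}
\label{app:asym}

\begin{IEEEproof}
(a) For fixed $\alpha$, we have $\eta=O(n^{-\beta/2})$ and $\Lambda=(\log2)/\beta+O(n^{-\beta/2})$. Substitute these into Theorem~\ref{thm:below}.

(b) The main term is $L/\Lambda-1$. From $\log u\ge1-1/u$ we get
\[
 \log2\ge\beta\Lambda\ge\frac{1-e^{-\mu}}2\ge\frac\mu{2(1+\mu)},
\]
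and hence
\begin{equation}
\label{eq:ratio}
 \frac\mu{\log2}\le\frac L\Lambda\le2(1+\mu).
\end{equation}
As $\mu\le L$, the two ends of \eqref{eq:K} differ by at most
\[
 \frac{3L\eta}{2\Lambda^2}\le\frac{6(1+\mu)^2\eta}L
 \le6(1+\mu)^2\min\Bigl\{\frac{\log4}L,\frac{e^{-\mu}}\mu\Bigr\}+\frac{6(1+L)^2}{L\sqrt n}.
\]
Assume $\log L\ge1$. If $\mu\le\log L$, use the first entry of the minimum. Otherwise use the second, noting that $(1+\mu)^2e^{-\mu}$ decreases for $\mu\ge1$. In both cases the difference is $O((\log L)^2/L)$.

(c) The claim for $K_n$ and $C_n$ follows from (b) and \eqref{eq:ratio}. Since $\eta\le\log4+1$, \eqref{eq:Gamma} gives $\Gamma_n=L\psi(\mu)/\mu+O(1)$, where $\psi(\mu)=2\log\cosh(\mu/2)$. The ratio $\psi(\mu)/\mu$ lies between two positive absolute multiples of $\min\{\mu,1\}$. As $L\to\infty$, it follows that $\Gamma_n$ is bounded exactly when $L\mu=\beta L^2$ is bounded.
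\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cube}}
\label{app:cube}

\begin{IEEEproof}
The claim is trivial for $s=0$, so let $s>0$. We identify functions that agree almost everywhere.

\emph{A single step:} Suppose that $g$ is a multiple of $\one_{[0,d]}$. Its height is $s/\sqrt d\le1$, so $s\le\sqrt d\le1$. With $I=\int_0^df$, we must show that $I\ge s^2\sqrt d$. Let $v=f(d)$. If $v\ge s$, then $I\ge ds\ge s^2\sqrt d$.

Now let $v<s$. On $[0,d]$ we have $v\le f\le1$, and hence $f^2\le(1+v)f-v$. On $[d,1]$ we have $f^2\le v^2$. Integration gives $s^2\le(1+v)I-vd+(1-d)v^2$, that is,
\[
 I\ge dv+\frac{s^2-v^2}{1+v}=dv+1-v-\frac{1-s^2}{1+v}.
\]
The right side is concave in $v\in[0,s]$. Its endpoint values are $s^2$ and $ds$, and both are at least $s^2\sqrt d$.

\emph{The general case:} Choose a grid $0=a_0<\cdots<a_N=1$ containing all jumps of $f$ and $g$. Both $f^2$ and $g^2$ lie in the simplex with vertices $\one_{[0,a_j]}$, $0\le j\le N$, and in the hyperplane $\int P=s^2$. The extreme points of this intersection lie on edges of the simplex. The map $(P,Q)\mapsto\int\sqrt{PQ}$ is concave in each argument, so it suffices to treat pairs of extreme points.

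We may thus assume that each of $f$ and $g$ equals $1$ on an initial interval, is constant on the next interval, and is zero afterwards. Any of these intervals may be empty. By symmetry, assume that the initial interval $[0,c]$ of $g$ is no longer than that of $f$. If $c=1$, there is nothing to prove. Otherwise, restrict both functions to $[c,1]$ and rescale this interval to $[0,1]$. The resulting functions have a common norm $\tilde s$, with $s^2=c+(1-c)\tilde s^2$, and the second of them is a single step. By the first case and convexity of $u\mapsto u^{3/2}$,
\[
 \int_0^1fg\ge c+(1-c)\tilde s^3\ge\bigl(c+(1-c)\tilde s^2\bigr)^{3/2}=s^3 .
\]
\end{IEEEproof}

\end{document}
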